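\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ni}{\mathcal{N}_i}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Totally Asynchronous Prediction-Correction Method for Distributed Consensus Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large optimization problems are often solved by devices that run at different speeds and communicate over unreliable links. This paper studies consensus optimization with private convex constraints in such networks. The convergence theorem for Long's Projection-based Prediction-Correction Method (PPCM) concerns synchronous rounds and relies on a Lipschitz-type test for the gradients. We introduce an asynchronous variant, A-PPCM, whose primal and dual iterates converge to an exact solution as long as a saddle point exists, every agent keeps working and every link keeps delivering some messages. Delays may be unbounded, and messages may be lost, duplicated or reordered. No smoothness, strong convexity or compactness is assumed, and the gradients may be replaced by set-valued monotone operators. Each agent finds its own nonmonotone step size by backtracking and knows no constant of the problem or the network. After $m$ epochs the ergodic error is $O(m^{-(1+\nu)/2}\ln^{1-\nu}m)$ if the gradients are locally H\"older with an unknown exponent $\nu\in[0,1]$. For $\nu=1$ the iterates converge linearly under an error bound. The constants do not depend on the delays.
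\end{abstract}

\section{Introduction}

Sensor networks, power systems and machine learning all lead to problems whose data are spread over many devices. Such devices seldom share a clock, and a useful bound on the delay of their messages is seldom available. Neither are the smoothness constants on which step sizes usually depend. A distributed method should therefore need as little of this information as possible.

The basic model is the consensus problem
\begin{equation}
\min_{x}\ \sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad x\in\bigcap_{i=1}^N\mathcal X_i, \label{basic}
\end{equation}
where only agent $i$ knows the convex function $f_i$ and the closed convex set $\mathcal X_i$. Nedi\'c et al.~\cite{NOP} solved it by projected subgradient steps of diminishing length. Long~\cite{Long} wrote it as a variational inequality and, following He~\cite{He}, proposed PPCM, in which every agent tunes its own step size. The main theorem of \cite{Long} states that the synchronous iterates converge to a solution. It gives no rate, and asynchronous iterations are left there as future work.

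Adaptive step sizes have since received much attention. Xu et al.~\cite{XAG} obtained convergence and an $O(1/k)$ rate with private constraints, using backtracking and a network-wide maximum in each round. Chen et al.~\cite{CKS} obtained such guarantees for locally smooth composite problems with one-hop communication; their agents align their steps by min-consensus. Tam et al.~\cite{TTZ} allowed heterogeneous fixed steps for Lipschitz monotone operators. These methods are synchronous.

For asynchronous networks, Wu et al.~\cite{WYLYS} and Tian et al.~\cite{TSS} proved exact convergence with steps that depend on a delay bound. Combettes and Eckstein~\cite{CE} treated general monotone inclusions, with bounded delays and a global coordination step. Hannah and Yin~\cite{HY} admitted unbounded delays under further assumptions on them. In the totally asynchronous model of Bertsekas and Tsitsiklis~\cite{BT}, old information need only be replaced eventually. The closest result in this model is due to Wu et al.~\cite{WLMJ}. It requires smooth strongly convex $f_i$, and the limit solves a penalized problem rather than \eqref{basic}. The cutting-plane method of B\"urger et al.~\cite{BNA} is exact without a bound on communication gaps, but it is formulated for a common linear objective, and its agents solve subproblems and exchange whole sets of cuts.

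This paper proves the conclusion of Long's theorem, for a modified method, under total asynchrony and with no smoothness assumption (Theorem~\ref{thm:main}). The result covers composite objectives and monotone variational inequalities. The same algorithm has explicit rates on every H\"older class (Theorem~\ref{thm:rate}) and a linear rate under an error bound (Theorem~\ref{thm:linear}). We know of no earlier first-order method for this class that reaches an exact solution under total asynchrony without making agents wait. Even for synchronous rounds, the theorem removes the smoothness assumptions and the step size consensus from the convergence result of \cite{CKS}.

\section{Preliminaries}

\subsection{Graph theory}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes and diameter $D$. Node $i$ has neighbor set $\Ni$ and degree $d_i$. A \emph{flow} is a family $\lambda=(\lambda_{ij})_{i\in\mathcal V,\,j\in\Ni}$ of vectors in $\R^n$ with $\lambda_{ij}=-\lambda_{ji}$. We write $\Lambda$ for the space of flows and put
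\[
y_i(\lambda)=\sum_{j\in\Ni}\lambda_{ij}.
\]
The vectors $y_i(\lambda)$ sum to zero. Conversely, routing along a spanning tree shows that any $N$ vectors with zero sum have this form. All norms are Euclidean.

\subsection{Properties of projection and proximal maps}
For a proper closed convex function $h$ and $\beta>0$, let
\[
\prox_{\beta h}(v)=\argmin_p\ \{\beta h(p)+\tfrac12\|p-v\|^2\}.
\]
If $h$ is the indicator function of $\mathcal X$, this is the projection $P_{\mathcal X}(v)$. The map is nonexpansive, and $a=\prox_{\beta h}(v)$ if and only if $v-a\in\beta\,\partial h(a)$, that is,
\begin{equation}
(v-a)^T(p-a)\le\beta\,[h(p)-h(a)],\quad\forall p\in\R^n. \label{prox}
\end{equation}

\subsection{Monotone operators}
We use the following standard facts; see \cite{BC}. They apply in particular to $T=\partial f$ for a convex function $f:\R^n\to\R$.

\begin{lemma}\label{lem:mono}
Let $T$ be maximal monotone with domain $\R^n$, and let $h$ be proper, closed and convex. Then $T$ is bounded on bounded sets, and $F=T+\partial h$ is maximal monotone. Thus, if $(q-y)^T(p-z)\ge0$ for all $p$ and all $q\in F(p)$, then $y\in F(z)$.
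\end{lemma}

\section{The Distributed Optimization Model}

We consider the composite problem
\begin{equation}
\min_x\ \sum_{i=1}^N\varphi_i(x),\qquad\varphi_i=f_i+h_i, \tag{P}
\end{equation}
where $f_i:\R^n\to\R$ is convex and $h_i$ is proper, closed and convex. Indicator functions $h_i$ give \eqref{basic}. More generally, let each $T_i$ be maximal monotone with domain $\R^n$, put $F_i=T_i+\partial h_i$, and consider
\begin{equation}
\text{find } z \text{ such that }\ 0\in\sum_{i=1}^NF_i(z). \tag{P1}
\end{equation}
For $T_i=\partial f_i$, every solution of (P1) solves (P). The primal-dual solution set is
\[
\Omega^*=\{u=(z,\lambda)\in\R^n\times\Lambda:\ y_i(\lambda)\in F_i(z)\text{ for all }i\}.
\]

\begin{assumption}\label{as:sol}
$\Omega^*$ is nonempty. We fix one element $u^*=(z^*,\lambda^*)$.
\end{assumption}

This just says that (P1) is solvable. For \eqref{basic} it is the saddle point assumption of \cite{Long}.

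Agent $i$ can evaluate $\prox_{\beta h_i}$ and an arbitrary, possibly discontinuous, selection $g_i(x)\in T_i(x)$. For $x,p\in\dom h_i$ define
\[
\psi_i(x,p)=g_i(x)^T(x-p)+h_i(x)-h_i(p).
\]
Monotonicity of $T_i$ and convexity of $h_i$ give
\begin{equation}
\psi_i(x,p)\ge q^T(x-p),\quad\forall q\in F_i(p). \label{psi}
\end{equation}

Agents become active at arbitrary times. An active agent reads whatever messages have arrived, computes, and sends one message to each neighbor. We number the activations $k=0,1,\dots$ in the order in which they read, breaking ties arbitrarily, and call them \emph{events}. A message can only be read at a later event than the one that sent it, so this numbering covers simultaneous and overlapping activations. The agent of event $k$ is $i_k$. The agents do not know $k$. The activation order and the delivery pattern form the \emph{schedule}.

\begin{assumption}[Total asynchrony]\label{as:async}
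Every agent has infinitely many events. For every $i$ and $j\in\Ni$, agent $i$ reads infinitely many different messages of agent $j$.
\end{assumption}

No rate in terms of $k$ is possible under this assumption. As in \cite{WLMJ}, we measure time by the progress of the schedule itself.

\begin{definition}[Epochs]
Put $k_0=0$. Let $k_{m+1}$ be the least index such that every agent has an event in $[k_m,k_{m+1})$ by which it has read, from each neighbor, the last message sent before event $k_m$ (if any) or a later one.
\end{definition}

By Assumption~\ref{as:async}, every $k_m$ is finite. In a synchronous network an epoch is one round.

\section{The Asynchronous Prediction-Correction Method}

\subsection{Motivation}
The analysis of PPCM shows that iteration $k$ reduces the distance to a solution in a norm $\|\cdot\|_{H_k}$ built from the current step sizes. When the steps vary, these inequalities cannot be chained, and the step size criterion of \cite{Long} does not by itself ensure convergence.

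To see this, take two agents, $n=1$, $f_i=0$, $\mathcal X_i=\R$ and edge weight $1/2$. The Laplacian is the identity on the line spanned by $(1,-1)$. In the notation of \cite{Long}, choose $R_k=rI$ and $S_k=\frac r2I$, which satisfy the criterion for every $r>0$ when $\eta^2\ge1/2$. With the unit correction step of the distributed algorithm, the iteration on that line is
\[
\begin{pmatrix}x\\ \lambda\end{pmatrix}\mapsto M(r)\begin{pmatrix}x\\ \lambda\end{pmatrix},\qquad
M(r)=\frac12\begin{pmatrix}1&1/r\\-r&1\end{pmatrix}.
\]
The matrix $M(8)M(1)$ has trace $-49/32$ and determinant $1/4$. Its characteristic polynomial equals $-9/32$ at $-1$, so it has an eigenvalue below $-1$. Alternating $r=1$ and $r=8$ therefore produces unbounded iterates from suitable initial points.

We seek a distance that is unaffected by changes of step size and by delays. At a solution $(z,\lambda)$, the vectors $\omega_{ij}=z+\lambda_{ij}$ satisfy $\omega_{ji}=2z-\omega_{ij}$. Agent $i$ will hold an estimate $w_{ij}$ of $\omega_{ij}$, together with a weight. A step of length $\alpha$ takes the weight $\alpha$ away from $w_{ij}$ and sends it to $j$ with the reflected value. Weight is conserved on each link, and weight in transit is counted in the distance. The step size then only decides how much weight is moved, and the delay only decides when it arrives.

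Several ingredients are known. The reflected values are the wave variables of teleoperation, whose integrals were transmitted in \cite{NS}; Hatanaka et al.~\cite{HCIL} used wave variables for continuous-time optimization with constant delays. Weighted values come from push-sum~\cite{KDG}. Running sums as a protection against losses come from \cite{HVD}, and Pang~\cite{Pang} combined them with dual ascent. Keeping cumulative step lengths balanced is an idea of \cite{ZY}. The local update is a relaxed extragradient step~\cite{Kor}, and a tolerance in the line search is the device of universal methods~\cite{Nes,SGDTA}. What is added here is the use of the private step length as the weight of a wave, and the analysis that this permits.

\subsection{Scheme of the proposed method}
Fix $\eta\in(0,1)$ and let
\[
\delta(s)=\frac1{(s+3)\ln^2(s+3)},\qquad s\ge0 .
\]
Agent $i$ stores a point $x_i\in\dom h_i$, its last step size $\beta_i$, and a \emph{clock} $s_i$. For each $j\in\Ni$ it stores a vector $w_{ij}$, an outgoing sum $Z_{ij}$, and the newest message $(t_{ij},Y_{ij})$ read from $j$. Initially $x_i$ and $w_{ij}$ are arbitrary, $\beta_i=1$, and the other variables are zero. The weight of $w_{ij}$ is
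\[
\mu_{ij}=2+t_{ij}-s_i .
\]
An event of agent $i$ consists of four steps.

\paragraph*{Reading step}
For each $j\in\Ni$, let $(t,Y)$ be the pair with the largest first entry among $(t_{ij},Y_{ij})$ and the messages that have arrived from $j$. Set
\begin{equation}
w_{ij}\leftarrow\frac{\mu_{ij}w_{ij}+Y-Y_{ij}}{\mu_{ij}+t-t_{ij}},\qquad\text{then}\quad(t_{ij},Y_{ij})\leftarrow(t,Y). \label{read}
\end{equation}

\paragraph*{Prediction step}
Let $G(x)=g_i(x)+\sum_{j\in\Ni}(x-w_{ij})$. Choose any $\beta\in[\beta_i,1]$ and compute
\begin{equation}
\tilde x=\prox_{\beta h_i}[x_i-\beta G(x_i)],\qquad\xi=G(x_i)-G(\tilde x). \label{pred}
\end{equation}
Halve $\beta$ and recompute \eqref{pred} as long as both of the following tests fail:
\begin{subequations}\label{tests}
\begin{align}
\beta\|\xi\|&\le\eta\|x_i-\tilde x\|, \label{testa}\\
\beta\ln^2(s_i+3)+\beta\|\xi\|^2/\delta(s_i)&\le1. \label{testb}
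\end{align}
\end{subequations}
Then set $\beta_i\leftarrow\beta$.

\paragraph*{Correction step}
Compute
\begin{equation}
\alpha=\min\Big\{\beta,\ \tfrac12\min_{j\in\Ni}(1+t_{ij}-s_i)\Big\},\qquad
\bar x=\prox_{\beta h_i}[x_i-\beta G(\tilde x)], \label{alpha}
\end{equation}
and set $x_i\leftarrow x_i+(\alpha/\beta)(\bar x-x_i)$.

\paragraph*{Sending step}
Set $s_i\leftarrow s_i+\alpha$. For each $j\in\Ni$, set $Z_{ij}\leftarrow Z_{ij}+\alpha(2\tilde x-w_{ij})$ and send $(s_i,Z_{ij})$ to $j$.

\medskip
We call this method A-PPCM.

\begin{remark}
The backtracking terminates. By Assumption~\ref{as:sol} there is $\zeta_i\in\partial h_i(z^*)$, and $z^*=\prox_{\beta h_i}(z^*+\beta\zeta_i)$. Hence every trial point satisfies
\begin{equation}
\|\tilde x-z^*\|\le\|x_i-z^*\|+\|G(x_i)+\zeta_i\|. \label{trial}
\end{equation}
By Lemma~\ref{lem:mono}, $\xi$ stays bounded as $\beta\to0$, so \eqref{testb} holds for small $\beta$.
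\end{remark}

\begin{remark}
Every event makes a step of positive length, whether or not a message has arrived (Lemma~\ref{lem:weights}). However, \eqref{alpha} shortens the steps while a neighbor is silent. In this respect the clock is a relative of Awerbuch's synchronizer~\cite{Awe}, which can run a synchronous method on an asynchronous network by making agents wait for their neighbors in every round. Here neighbors may take very different numbers of steps of unrelated lengths. Only the sums of these lengths stay close.
\end{remark}

\subsection{Theoretical analysis}
Assumptions~\ref{as:sol} and \ref{as:async} hold from now on. A superscript $k$ on a stored variable denotes its value just before event $k$. The quantities accepted in event $k$ are $\tilde x^k$, $\beta^k$ and $\alpha_k$. Note that $G$ in event $k$ uses $w_{ij}^{k+1}$. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem, the graph, $\eta$ and the initial point, but never on $k$, the schedule or the choice of trial steps.

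\begin{lemma}\label{lem:weights}
For all $k$, $i$ and $j\in\Ni$,
\[
0<\alpha_k\le1,\qquad s_i^k-1<t_{ij}^k\le s_j^k,\qquad|s_i^k-s_j^k|<1,\qquad1<\mu_{ij}^k<3 .
\]
\end{lemma}
\begin{proof}
The number $1+t_{ij}-s_i$ starts at $1$. Reading does not decrease it, and sending removes at most half of it. So it stays positive, which gives $\alpha_k>0$; also $\alpha_k\le\beta^k\le1$. Since $t_{ij}$ is a past value of the nondecreasing clock $s_j$, we have $t_{ij}\le s_j$. Thus $s_i-s_j<1$, and by symmetry $|s_i-s_j|<1$. The bounds on $\mu_{ij}$ follow.
\end{proof}

We say that an event $l$ of agent $j$ issues to each neighbor $i$ a \emph{packet} of weight $\alpha_l$ and value $v_i^l=2\tilde x^l-w_{ji}^{l+1}$. A message contains the total weight and the weighted sum of all packets issued so far in its direction. Therefore \eqref{read} replaces $w_{ij}$ by the weighted mean of $w_{ij}$ and the packets covered by $(t,Y)$ but not by $(t_{ij},Y_{ij})$. We say that these packets are \emph{absorbed}. By Assumption~\ref{as:async} each packet is absorbed exactly once, whatever messages are lost or repeated. If this happens at event $k$, the \emph{defect} of the packet is $\rho_i^l=\|v_i^l-w_{ij}^{k+1}\|$.

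Let $\mathcal P_{ij}^k$ be the set of events $l<k$ of agent $j$ whose packets for $i$ are not absorbed before event $k$. These pending packets have total weight $s_j^k-t_{ij}^k<2$. On each edge, the two weights $\mu_{ij},\mu_{ji}$ and the weights of the pending packets in both directions add up to exactly $4$.

For $u=(z,\lambda)\in\R^n\times\Lambda$, put $\omega_{ij}=z+\lambda_{ij}$ and
\begin{equation}
V_k(u)=\sum_i\|x_i^k-z\|^2+\frac12\sum_i\sum_{j\in\Ni}\Big[\mu_{ij}^k\|w_{ij}^k-\omega_{ij}\|^2+\sum_{l\in\mathcal P_{ij}^k}\alpha_l\|v_i^l-\omega_{ij}\|^2\Big]. \label{V}
\end{equation}
Since the total weight is fixed,
\begin{equation}
V_k(u')\le2V_k(u)+C\|u-u'\|^2. \label{Vshift}
\end{equation}
With $i=i_k$, the progress made in event $k$ will be measured by
\[
\Theta_k=(1-\eta^2)\alpha_k\|x_i^k-\tilde x^k\|^2+\frac12\sum_{l}\alpha_l(\rho_i^l)^2,
\]
where the sum runs over the packets absorbed in event $k$. Put $e_k=0$ if the accepted step satisfies \eqref{testa}, and $e_k=\alpha_k\delta(s_i^k)$ otherwise. Since $\alpha_k\le1$, comparing the sum for each agent with an integral gives
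\begin{equation}
\sum_ke_k\le N\int_0^\infty\frac{ds}{(s+2)\ln^2(s+2)}=\frac N{\ln2}<2N. \label{esum}
\end{equation}

The first estimate concerns one agent alone.

\begin{lemma}\label{lem:local}
Let $i=i_k$. For every $p\in\dom h_i$,
\begin{align}
\|x_i^{k+1}-p\|^2\le{}&\|x_i^k-p\|^2-2\alpha_k\Big[\psi_i(\tilde x^k,p)+\sum_{j\in\Ni}(\tilde x^k-w_{ij}^{k+1})^T(\tilde x^k-p)\Big]\notag\\
&-(1-\eta^2)\alpha_k\|x_i^k-\tilde x^k\|^2+e_k. \label{local}
\end{align}
\end{lemma}
\begin{proof}
Drop the indices. The bracket equals $A=G(\tilde x)^T(\tilde x-p)+h(\tilde x)-h(p)$. Apply \eqref{prox} to $\bar x$ with test point $p$, and to $\tilde x$ with test point $\bar x$. The sum of the two inequalities is
\[
(x-\bar x)^T(p-\bar x)+(x-\tilde x)^T(\bar x-\tilde x)\le-\beta A+\beta\xi^T(\bar x-\tilde x).
\]
Twice the left side is $\|\bar x-p\|^2-\|x-p\|^2+\|x-\tilde x\|^2+\|\bar x-\tilde x\|^2$. Using $2\beta\xi^T(\bar x-\tilde x)\le\beta^2\|\xi\|^2+\|\bar x-\tilde x\|^2$, we get
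\[
\|\bar x-p\|^2\le\|x-p\|^2-2\beta A-\|x-\tilde x\|^2+\beta^2\|\xi\|^2 .
\]
As $\alpha/\beta\in(0,1]$, convexity of the squared norm yields
\[
\|x^{k+1}-p\|^2\le\|x-p\|^2-2\alpha A-\frac\alpha\beta\|x-\tilde x\|^2+\alpha\beta\|\xi\|^2 .
\]
Under \eqref{testa}, the last term is at most $\eta^2(\alpha/\beta)\|x-\tilde x\|^2$. Otherwise \eqref{testb} holds and it is at most $e_k$. Since $\beta\le1$, \eqref{local} follows in both cases.
\end{proof}

The coupling term in \eqref{local} is cancelled exactly by the packets. This gives the contraction property.

\begin{lemma}\label{lem:contract}
Let $i=i_k$. For every $u=(z,\lambda)$ with $z\in\bigcap_j\dom h_j$,
\begin{equation}
V_{k+1}(u)\le V_k(u)-2\alpha_k\Gamma_k(u)-\Theta_k+e_k, \label{contract}
\end{equation}
where $\Gamma_k(u)=\psi_i(\tilde x^k,z)-y_i(\lambda)^T(\tilde x^k-z)$. If $u\in\Omega^*$, then $\Gamma_k(u)\ge0$.
\end{lemma}
\begin{proof}
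Suppose that reading merges a vector $w$ of weight $\mu$ with packets $(\alpha_l,v^l)$ into their weighted mean $w^+$. The new weight is $\mu+\sum_l\alpha_l$, and for every $\omega$,
\[
\mu\|w-\omega\|^2+\sum_l\alpha_l\|v^l-\omega\|^2=\Big(\mu+\sum_l\alpha_l\Big)\|w^+-\omega\|^2+\mu\|w-w^+\|^2+\sum_l\alpha_l\|v^l-w^+\|^2 .
\]
So the reading step lowers \eqref{V} by at least the second term of $\Theta_k$.

The sending step lowers each $\mu_{ij}$ by $\alpha_k$ and creates a pending packet with
\begin{equation}
v_j^k-\omega_{ji}=2(\tilde x^k-z)-(w_{ij}^{k+1}-\omega_{ij}). \label{reflect}
\end{equation}
It therefore changes \eqref{V} by
\[
\frac{\alpha_k}2\sum_{j\in\Ni}\big[\|v_j^k-\omega_{ji}\|^2-\|w_{ij}^{k+1}-\omega_{ij}\|^2\big]
=2\alpha_k\sum_{j\in\Ni}(\tilde x^k-w_{ij}^{k+1}+\lambda_{ij})^T(\tilde x^k-z).
\]
Adding \eqref{local} with $p=z$ gives \eqref{contract}. The last assertion is \eqref{psi}.
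\end{proof}

Put $R^2=V_0(u^*)+2N$. By \eqref{esum} and \eqref{contract},
\begin{equation}
V_k(u^*)+\sum_{l<k}\big[\Theta_l+2\alpha_l\Gamma_l(u^*)\big]\le R^2,\quad\forall k. \label{R}
\end{equation}
Since $\mu_{ij}>1$, all $x_i^k$ and $w_{ij}^k$ lie in a ball that does not depend on the schedule. By \eqref{trial} and Lemma~\ref{lem:mono}, a larger such ball $\mathcal B$ also contains every trial point.

Next we show that the slowest clock
\[
\sigma_k=\min_is_i^k
\]
tends to infinity. We say that the problem has \emph{exponent} $\nu\in[0,1]$ if there is $H$ such that $\|g_i(x)-g_i(x')\|\le H\|x-x'\|^\nu$ for all $i$ and all $x\ne x'$ in $\mathcal B$. By Lemma~\ref{lem:mono}, every problem has exponent $0$. Locally Lipschitz $g_i$ give exponent $1$.

\begin{lemma}\label{lem:clock}
If the problem has exponent $\nu$, then
\begin{equation}
\sigma_{k_m}\ge c\,\frac{m^{(1+\nu)/2}}{\ln^{1-\nu}(m+4)},\quad\forall m\ge1. \label{clock}
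\end{equation}
In particular, $\sigma_k\to\infty$ for every problem. If $\nu=1$, then also $\beta^k\ge c$ for all $k$.
\end{lemma}
\begin{proof}
Put $\kappa=(1-\nu)/(1+\nu)$. Every trial satisfies $\|\xi\|\le C\|x-\tilde x\|^\nu$. Consider a trial $\beta$ rejected at clock value $s$. As \eqref{testa} fails, $\xi\ne0$ and
\[
\|\xi\|\le C(\beta\|\xi\|/\eta)^\nu .
\]
For $\nu=1$ this gives $\beta\ge c$. For $\nu<1$ it gives $\beta\|\xi\|^2\le C\beta^{1/\kappa}$. As \eqref{testb} fails too, either $\beta\ln^2(s+3)>1/2$ or $C\beta^{1/\kappa}>\delta(s)/2$. Since $\delta(s)^\kappa\ln^2(s+3)$ is bounded for $\kappa>0$, each alternative implies $\beta\ge c\,\delta(s)^\kappa$.

Hence there is a constant $c_0\in(0,1/2]$ such that rejected trials are at least $2b(s)$, where $b(s)=c_0\delta(s)^\kappa$. The function $b$ is nonincreasing and at most $1/2$. An accepted step is either half of a rejected trial or at least the stored value $\beta_i$. By induction, $\beta^k\ge b(s_{i_k}^k)$.

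Write $a_m=\sigma_{k_m}$. Every agent $i$ has an event in $[k_m,k_{m+1})$ in which, after reading, $t_{ij}\ge a_m$ for all $j\in\Ni$. Let $s\ge a_m$ be its clock before that event. If $s\le a_m+1$, then
\[
s+\alpha\ge\min\{s+b(s),\ \tfrac12(1+a_m+s)\}\ge a_m+b(a_m+1).
\]
If $s>a_m+1$, the same lower bound is trivial. Thus $a_{m+1}\ge a_m+b(a_m+1)$, and so $a_m\ge m\,b(a_m+1)$.

If $a_m>m$, \eqref{clock} holds. Otherwise $\ln(a_m+4)\le\ln(m+4)$. Moreover $a_m+4\le Ca_m$, because $a_m\ge a_1\ge b(1)$. It follows that $a_m^{1+\kappa}\ge c\,m\ln^{-2\kappa}(m+4)$. This is \eqref{clock}, since $1+\kappa=2/(1+\nu)$ and $2\kappa/(1+\kappa)=1-\nu$.
\end{proof}

Delays are unbounded when counted in events, but they are bounded when measured by the clocks. To use this, given $k$, let $k'$ be the first index with $\sigma_{k'}\ge\sigma_k+D+4$, and let $k''=(k')'$. By Lemma~\ref{lem:weights}, any two clocks differ by at most $D$, and $\sigma_{k'}\le\sigma_k+D+5$. Hence
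\begin{equation}
4\le s_i^{k'}-s_i^k\le2D+5,\qquad t_{ij}^{k'}>s_i^{k'}-1\ge s_j^k . \label{window}
\end{equation}
The second inequality says that every packet issued before event $k$ is absorbed before event $k'$. Put
\[
\epsilon_k^2=\sum_{k\le l<k''}\Theta_l .
\]
By \eqref{R}, $\epsilon_k\to0$. Number the agents so that $1$ and $2$ are neighbors, and define $u^k=(z^k,\lambda^k)$ by
\[
z^k=\tfrac12(w_{12}^k+w_{21}^k),\qquad\lambda_{ij}^k=\tfrac12(w_{ij}^k-w_{ji}^k).
\]
The following estimates do not depend on the number of events between $k$ and $k''$.

\begin{lemma}\label{lem:window}
For every $k$,
\begin{align}
\|w_{ij}^l-z^k-\lambda_{ij}^k\|&\le C\epsilon_k\qquad(k\le l\le k'',\ j\in\Ni), \label{w1}\\
\sum_{k\le l<k'}\alpha_l\big(\|\tilde x^l-z^k\|^2+\|x_{i_l}^l-z^k\|^2\big)&\le C\epsilon_k^2, \label{w2}\\
V_{k'}(u^k)&\le\sum_i\|x_i^{k'}-z^k\|^2+C\epsilon_k^2. \label{w3}
\end{align}
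\end{lemma}
\begin{proof}
In a merge we have $\mu(w^+-w)=\sum_l\alpha_l(v^l-w^+)$ with $\mu>1$. So $\|w^+-w\|$ is at most the weighted sum of the defects. By \eqref{window}, the packets absorbed into $w_{ij}$ during $[k,k'')$ have total weight at most $2+2(2D+5)$. Their weighted squared defects sum to at most $2\epsilon_k^2$. The Cauchy--Schwarz inequality gives
\begin{equation}
\|w_{ij}^l-w_{ij}^k\|\le C\epsilon_k,\qquad k\le l\le k''. \label{wvar}
\end{equation}

Put $z_{ij}=z_{ji}=\frac12(w_{ij}^k+w_{ji}^k)$. Let $l\in[k,k')$ be an event of agent $i$. Its packet for $j$ is absorbed at some event $r\in(l,k'')$, and
\[
2(\tilde x^l-z_{ij})=(v_j^l-w_{ji}^{r+1})+(w_{ji}^{r+1}-w_{ji}^k)+(w_{ij}^{l+1}-w_{ij}^k).
\]
The first term has norm $\rho_j^l$, and \eqref{wvar} bounds the other two. With \eqref{window} we obtain
\begin{equation}
\sum_{k\le l<k',\ i_l=i}\alpha_l\|\tilde x^l-z_{ij}\|^2\le C\epsilon_k^2 . \label{zij}
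\end{equation}
The weights in this sum total at least $4$. Hence $\|z_{ij}-z_{ij'}\|\le C\epsilon_k$ for all $j,j'\in\Ni$. As $\mathcal G$ is connected, $\|z_{ij}-z^k\|\le C\epsilon_k$ on every edge.

Now \eqref{w1} follows from \eqref{wvar} and $w_{ij}^k=z_{ij}+\lambda_{ij}^k$. Inequality \eqref{w2} follows from \eqref{zij} and the first term of $\Theta_l$. Finally, a packet $l\in\mathcal P_{ij}^{k'}$ is absorbed during $[k',k'')$, so \eqref{w1} gives $\|v_i^l-z^k-\lambda_{ij}^k\|\le\rho_i^l+C\epsilon_k$. Inserting this and \eqref{w1} into \eqref{V} proves \eqref{w3}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sol} and \ref{as:async} hold. For every initial point and every choice of trial steps, there is $(z^\infty,\lambda^\infty)\in\Omega^*$ such that the iterates of A-PPCM satisfy
\[
x_i^k\to z^\infty,\qquad w_{ij}^k-x_i^k\to\lambda_{ij}^\infty\qquad\text{for all }i\text{ and }j\in\Ni .
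\]
\end{theorem}
\begin{proof}
The sequence $\{u^k\}$ is bounded. Let $k\to\infty$ along a subsequence on which $u^k\to u^\infty=(z^\infty,\lambda^\infty)$. Fix an agent $i$ and write $y=y_i(\lambda^\infty)$.

Consider the events $l\in[k,k')$ of agent $i$. Those with $s_i^l-s_i^k<1$ have total weight at least $1$. So do those with $s_i^l-s_i^k\ge2$, by \eqref{window} and $\alpha_l\le1$. By \eqref{w2} we can choose $l_1$ in the first group and $l_2$ in the second such that $x_i^{l_1}$ and $x_i^{l_2}$ are within $C\epsilon_k$ of $z^k$. Then
\begin{equation}
x_i^{l_1}\to z^\infty,\qquad x_i^{l_2}\to z^\infty,\qquad s_i^{l_2}-s_i^{l_1}\ge1. \label{good}
\end{equation}

Fix $p$ and $q\in F_i(p)$, and let $r\in\{l_2,k'\}$. Sum \eqref{local} over the events $l\in[l_1,r)$ of agent $i$ and use \eqref{psi}:
\[
\|x_i^r-p\|^2\le\|x_i^{l_1}-p\|^2-2\sum_l\alpha_l\Big[q+\sum_{j\in\Ni}(\tilde x^l-w_{ij}^{l+1})\Big]^T(\tilde x^l-p)+\sum_{l\ge k}e_l .
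\]
In the middle sum the total weight is bounded. By \eqref{w1}, $w_{ij}^{l+1}\to z^\infty+\lambda_{ij}^\infty$ uniformly in $l$, and by \eqref{w2}, $\sum_l\alpha_l\|\tilde x^l-z^\infty\|^2\to0$. The Cauchy--Schwarz inequality and \eqref{esum} therefore give
\begin{equation}
\|x_i^r-p\|^2\le\|z^\infty-p\|^2+2(s_i^r-s_i^{l_1})\,(q-y)^T(p-z^\infty)+o(1). \label{limit}
\end{equation}
No continuity of $g_i$ has been used.

Take $r=l_2$. By \eqref{good}, inequality \eqref{limit} forces $(q-y)^T(p-z^\infty)\ge0$. As $p$ and $q\in F_i(p)$ were arbitrary, Lemma~\ref{lem:mono} gives $y\in F_i(z^\infty)$. This holds for every $i$, so $u^\infty\in\Omega^*$.

We may now take $(p,q)=(z^\infty,y)$ and $r=k'$ in \eqref{limit}, which gives $x_i^{k'}\to z^\infty$ for every $i$. By \eqref{w3} and \eqref{Vshift}, $V_{k'}(u^\infty)\to0$ along the subsequence. By Lemma~\ref{lem:contract},
\[
V_r(u^\infty)\le V_{k'}(u^\infty)+\sum_{l\ge k'}e_l,\quad\forall r\ge k'.
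\]
Hence the whole sequence $V_r(u^\infty)$ tends to zero. Since $\mu_{ij}>1$, this means $x_i^r\to z^\infty$ and $w_{ij}^r\to z^\infty+\lambda_{ij}^\infty$.
\end{proof}

\section{A-PPCM for Distributed Consensus Optimization}

\subsection{Algorithm in detail}
For problem \eqref{basic}, $g_i(x)$ is any subgradient of $f_i$ at $x$, and the two computing steps take the following form.

\paragraph*{Prediction step}
With $\beta$ accepted by one of the tests \eqref{tests},
\[
\tilde x=P_{\mathcal X_i}\Big[x_i-\beta\Big(g_i(x_i)+\sum_{j\in\Ni}(x_i-w_{ij})\Big)\Big].
\]

\paragraph*{Correction step}
With $\alpha$ from \eqref{alpha},
\[
x_i\leftarrow\Big(1-\frac\alpha\beta\Big)x_i+\frac\alpha\beta\,P_{\mathcal X_i}\Big[x_i-\beta\Big(g_i(\tilde x)+\sum_{j\in\Ni}(\tilde x-w_{ij})\Big)\Big].
\]

Apart from rejected trials, an event costs two subgradients and two projections, as in PPCM. It sends $n+1$ numbers to each neighbor and needs no acknowledgment. Agent $i$ stores $O(d_in)$ numbers. It can also maintain the average
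\[
\hat x_i^k=\frac1{s_i^k}\sum_{l<k,\ i_l=i}\alpha_l\tilde x^l\ \in\dom h_i .
\]

\subsection{Sublinear rates}
Let $\varphi^*$ be the optimal value of (P), and put $R_\eta=5R/\sqrt{1-\eta^2}$.

\begin{theorem}\label{thm:rate}
Let $T_i=\partial f_i$. Whenever $\sigma_k\ge1$,
\begin{align}
\max_{\{i,j\}\in\mathcal E}\|\hat x_i^k-\hat x_j^k\|&\le\frac{R_\eta}{\sigma_k}, \label{cons}\\
\Big|\sum_i\varphi_i(\hat x_i^k)-\varphi^*\Big|&\le\frac1{\sigma_k}\Big(\frac{R^2}2+R_\eta\sum_{\{i,j\}\in\mathcal E}\|\lambda_{ij}^*\|\Big). \label{obj}
\end{align}
If the problem has exponent $\nu$, both errors are $O(m^{-(1+\nu)/2}\ln^{1-\nu}m)$ for $k\ge k_m$, uniformly over all schedules. In particular, they are $O(1/m)$ for locally Lipschitz gradients and $O(\ln m/\sqrt m)$ for arbitrary convex $f_i$.
\end{theorem}
\begin{proof}
Put $\omega_{ij}^*=z^*+\lambda_{ij}^*$ and
\[
Q_{ij}^k=\mu_{ij}^k(w_{ij}^k-\omega_{ij}^*)+\sum_{l\in\mathcal P_{ij}^k}\alpha_l(v_i^l-\omega_{ij}^*).
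\]
Reading leaves $Q_{ij}$ unchanged. By \eqref{reflect}, an event $l$ of agent $i$ adds $2\alpha_l(\tilde x^l-z^*)$ to $Q_{ji}-Q_{ij}$, and an event $l$ of agent $j$ subtracts $2\alpha_l(\tilde x^l-z^*)$. The edge carries total weight $4$, so the Cauchy--Schwarz inequality and \eqref{R} give $\|Q_{ji}^k-Q_{ij}^k\|^2\le8R^2$ for all $k\ge0$. Therefore
\[
\|s_i^k(\hat x_i^k-z^*)-s_j^k(\hat x_j^k-z^*)\|\le\sqrt8\,R .
\]
By \eqref{R}, $\|x_j^l-z^*\|\le R$ for all $l$, and $\sum_{l:\,i_l=j}\alpha_l\|x_j^l-\tilde x^l\|^2\le R^2/(1-\eta^2)$. As $s_j^k\ge1$, it follows that $\|\hat x_j^k-z^*\|\le2R/\sqrt{1-\eta^2}$. Hence
\[
s_i^k\|\hat x_i^k-\hat x_j^k\|\le\sqrt8\,R+|s_j^k-s_i^k|\,\|\hat x_j^k-z^*\|\le R_\eta,
\]
which proves \eqref{cons}.

The function $B_i(x)=\varphi_i(x)-\varphi_i(z^*)-y_i(\lambda^*)^T(x-z^*)$ is convex and nonnegative. The subgradient inequality gives $\Gamma_l(u^*)\ge B_{i_l}(\tilde x^l)$. By Jensen's inequality and \eqref{R},
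\[
0\le\sigma_k\sum_iB_i(\hat x_i^k)\le\sum_is_i^kB_i(\hat x_i^k)\le R^2/2 .
\]
Since $\lambda^*$ is a flow,
\[
\sum_i\varphi_i(\hat x_i^k)-\varphi^*=\sum_iB_i(\hat x_i^k)+\sum_{\{i,j\}\in\mathcal E}(\lambda_{ij}^*)^T(\hat x_i^k-\hat x_j^k).
\]
This proves \eqref{obj}. The rates follow from Lemma~\ref{lem:clock}.
\end{proof}

The power $(1+\nu)/2$ is that of the centralized universal mirror-prox method~\cite{SGDTA}. We do not claim accelerated rates.

\begin{remark}[Bounded delays]
Suppose that the $g_i$ are $L$-Lipschitz on $\mathcal B$ and that every agent is active at least once per unit of time. Suppose also that each message, or a later one in the same direction, arrives within $\tau$ units. Put $d=\max_id_i$ and $b=\eta/(2L+2d)$. Every trial $\beta\le2b$ passes \eqref{testa}, so $\beta^k\ge b$. If the slowest clock equals $a$ at some moment, then $\tau$ units later every reading yields $t_{ij}\ge a$. From then on, $\alpha\ge\min\{b,1/4\}\ge b/2$ as long as $s_i<a+1/2$. So the slowest clock gains $1/2$ within every $\tau+2+1/b$ units. Consequently, in \eqref{cons} and \eqref{obj},
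\[
1/\sigma_k=O\big((\tau+L+d)/t\big)\quad\text{at time }t,
\]
with a constant depending only on $\eta$. The delay bound and the Lipschitz constant enter through their sum, and the agents know neither.
\end{remark}

\subsection{Linear rate}
We return to (P1) and suppose that the $g_i$ are locally Lipschitz, so that $T_i=g_i$. Then $\Omega^*$ is the zero set of the residual
\[
\operatorname{res}(z,\lambda)=\max_i\big\|z-\prox_{h_i}[z-g_i(z)+y_i(\lambda)]\big\| .
\]
We say that the \emph{error bound} holds if, on every bounded subset of $\R^n\times\Lambda$, $\dist(u,\Omega^*)$ is at most a constant times $\operatorname{res}(u)$.

Robinson~\cite{Rob} proved that a set-valued map whose graph is a finite union of polyhedra is locally upper Lipschitz. Applied to the inverse of the map inside the residual, this gives the error bound whenever the $g_i$ and $\prox_{h_i}$ are piecewise affine. An example is linear least squares of any rank, with polyhedral $\mathcal X_i$ or $\ell_1$ penalties.

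\begin{theorem}\label{thm:linear}
If the $g_i$ are locally Lipschitz and the error bound holds, then there are $C,c>0$, independent of the schedule, such that
\[
\|x_i^k-z^\infty\|+\|w_{ij}^k-x_i^k-\lambda_{ij}^\infty\|\le C\exp(-cm),\quad\forall k\ge k_m .
\]
\end{theorem}
\begin{proof}
We have $\|\xi\|\le C\|x-\tilde x\|$, and \eqref{testb} forces $\beta\le\ln^{-2}(s_i+3)$. So there is a constant $S$ such that \eqref{testb} implies \eqref{testa} when $s_i\ge S$. Let $\sigma_k\ge S$. Then $e_l=0$ for $l\ge k$. By Lemma~\ref{lem:contract}, $W_l=\inf_{u\in\Omega^*}V_l(u)$ is nonincreasing for $l\ge k$, and
\begin{equation}
W_{k''}\le W_k-\epsilon_k^2. \label{Wdec}
\end{equation}

In every event $l\ge k$, nonexpansiveness gives $\|\bar x-\tilde x\|\le\beta\|\xi\|\le\|x-\tilde x\|$. Since $\beta^l\ge c$, the active agent moves by at most $C\alpha_l\|x_{i_l}^l-\tilde x^l\|$. By \eqref{window} and the Cauchy--Schwarz inequality, each $x_i$ moves by at most $C\epsilon_k$ in total during $[k,k')$. By \eqref{w2}, agent $i$ has an event $l\in[k,k')$ in which both $x_i^l$ and $\tilde x^l$ are within $C\epsilon_k$ of $z^k$. Thus $\|x_i^{k'}-z^k\|\le C\epsilon_k$, and \eqref{w3} gives $V_{k'}(u^k)\le C\epsilon_k^2$.

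In that same event, $\zeta=(x_i^l-\tilde x^l)/\beta^l-G(x_i^l)$ belongs to $\partial h_i(\tilde x^l)$, so $\tilde x^l=\prox_{h_i}(\tilde x^l+\zeta)$. By \eqref{w1}, the bound $\beta^l\ge c$ and the Lipschitz property,
\[
\big\|\tilde x^l+\zeta-[z^k-g_i(z^k)+y_i(\lambda^k)]\big\|\le C\epsilon_k .
\]
Nonexpansiveness gives $\operatorname{res}(u^k)\le C\epsilon_k$. The error bound and \eqref{Vshift} now yield $W_{k''}\le W_{k'}\le C\epsilon_k^2$. Together with \eqref{Wdec},
\[
W_{k''}\le\frac C{1+C}\,W_k .
\]
Since $\sigma_{k''}\le\sigma_k+2D+10$ and $W_k\le R^2$, iterating from the first index with $\sigma_k\ge S$ gives $W_k\le C\exp(-c\sigma_k)$.

Finally, let $u\in\Omega^*$ and $\sigma_k\ge S$. Letting $l\to\infty$ in $V_l(u)\le V_k(u)$ and using Theorem~\ref{thm:main}, we get $\|u^\infty-u\|^2\le CV_k(u)$. By \eqref{Vshift}, $V_k(u^\infty)\le CW_k\le C\exp(-c\sigma_k)$. For $\sigma_k<S$ the last bound holds with a larger $C$, by \eqref{R} and \eqref{Vshift}. Lemma~\ref{lem:clock} with $\nu=1$ completes the proof.
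\end{proof}

\section{Conclusion}
Using each local step length as the weight of a reflected message gives the prediction-correction method a single measure of distance for all step sizes and all delays. The iterates then converge to an exact primal-dual solution under total asynchrony, without smoothness, and the rate per epoch adapts to the regularity of the problem. The results are theoretical, and no numerical experiments are reported. They require a fixed undirected graph in which every link delivers infinitely often in both directions. One-way links and links that fail permanently without notice are not covered.

\end{document}
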